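# A SHORT PROOF FOR DATA SUBSET SELECTION VIA MACHINE TEACHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of finding a small subset of a labeled pool on which a black-box learner can be trained to classify the whole pool correctly. The main theorem of *Data Subset Selection via Machine Teaching* bounds the number of queries and the subset size of a randomized algorithm for this task. We give a one-page proof for the same algorithm and parameters, with explicit constants. It uses only the pigeonhole principle, Markov's inequality, $1+x\le e^x$, and one union bound. We also give a short proof of the accompanying query lower bound, by deleting a hypothesis that the teacher never sees. This argument improves that bound by a logarithmic factor in the approximation ratio.

## 1 INTRODUCTION

Training on a well-chosen part of a dataset can be as good as training on all of it. Machine teaching (Goldman & Kearns, 1995) makes the choice a covering problem: the subset should contain a mistake of every imperfect hypothesis that the learner might output. For a black-box learner, those hypotheses can only be discovered by training (Dasgupta et al., 2019; Cicalese et al., 2020).

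The paper *Data Subset Selection via Machine Teaching*, cited below as DSS, gives an algorithm that doubles the sampling probabilities of misclassified points and periodically halves all probabilities. Its guarantee, Theorem 1 there, is proved through six lemmas and a proposition. That proof fixes a provisional time horizon and defines a good event up to that horizon. It then gives two termination arguments, for two ranges of the parameters, to show that the good event keeps the run within the horizon. The subset size takes a further induction, a second Chernoff bound, and a second union bound.

Three observations remove most of this structure. First, the bounds on running time and on total sampling probability hold on *every* run, so no good event is needed. Second, the optimal subset is smaller than the number of hypotheses, so one termination argument covers all parameters. Third, a failure and an oversized output can be counted together. Each possible error set, including the empty one, has just one way to end an iteration badly, and all these ways obey the same probability bound.

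Our contributions are:

- A short, self-contained proof of the main theorem of DSS (our Theorem 1).
- A leave-one-out proof of their matching query lower bound, in a stronger form (our Theorem 2).

Sections 2 and 3 give the setting, the algorithm, and the main theorem. Section 4 states the lower bound, and Sections 5 and 6 discuss earlier work and scope. The complete proofs are in Appendices A and B.

## 2 SETTING

Fix a pool $\{(x_i,y_i)\}_{i=1}^m$ and write $[m]=\{1,\dots,m\}$. For $S\subseteq[m]$, let $L(S)$ be the hypothesis that the learner outputs when trained on the points indexed by $S$. One evaluation of $L$ is a *query*. The error set of a hypothesis $h$ is $E_h=\{i\in[m]:h(x_i)\ne y_i\}$, and $S$ is *valid* if $E_{L(S)}=\emptyset$.

As in DSS, the learner is *interpolating*: $S\cap E_{L(S)}=\emptyset$ for every $S$. Define

$$\overline{\mathcal H}=\{L(S):S\subseteq[m]\},\qquad N=|\overline{\mathcal H}|,\qquad \mathcal E=\{E_h:h\in\overline{\mathcal H}\}\setminus\{\emptyset\}.$$

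Let $S^*$ be a smallest set meeting every member of $\mathcal E$, and let $d^*=|S^*|$. Taking one point from each member of $\mathcal E$ gives a set that meets them all, and $L([m])$ has no errors. Hence

$$d^*\le|\mathcal E|\le N-1. \tag{1}$$

## 3 METHOD

### 3.1 MAIN ALGORITHM

Algorithm 1 is the algorithm of DSS, written in terms of the probabilities rather than their binary exponents. Put $p_t(A)=\sum_{i\in A}p_{t,i}$. Let $\eta_t=1/2$ if $2\hat d$ divides $t$, and $\eta_t=1$ otherwise.

---

**Algorithm 1** (DSS)

**Input:** the pool, $\delta\in(0,1)$, and positive integers $\hat d,\hat N$.

Set $k_0=\lfloor\log_2(m/\hat d)\rfloor$, $\ \xi=\ln(4\hat N^2\log_2(m)/\delta)$, and $p_{1,i}=2^{-k_0}$ for all $i$.

**For** $t=1,\dots,4\hat dk_0$:

1. Form $S_t$ by including each $i$ independently with probability $p_{t,i}$. Query the learner and set $E_t=E_{L(S_t)}$.
2. If $E_t=\emptyset$, return **success** with $\hat S=S_t$.
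3. If $p_t(E_t)\ge\xi$, return **failure type 1**.
4. *(Update.)* With $\Delta_t=\lceil\log_2(\xi/p_t(E_t))\rceil$, set
$$p_{t+1,i}=\min\{1,\ \eta_t\,2^{\Delta_t\mathbf 1[i\in E_t]}\,p_{t,i}\}\quad\text{for all } i.$$

If the loop finishes, return **failure type 2**.

---

The pseudocode presupposes $\hat d\le m/2$, since otherwise its loop is empty. In the remaining range one should return $[m]$, which is valid, costs no queries, and has size below $2\hat d$. From now on $\hat d\le m/2$, so that $k_0\ge1$ and $\xi>1$.

### 3.2 ALGORITHMIC ANALYSIS

**Theorem 1.** *Let $\hat d\ge d^*$ and $\hat N\ge N$. On every run, Algorithm 1 makes at most $2d^*k_0+1$ queries. With probability at least $1-\delta/2$, it returns a valid set $\hat S$ with $|\hat S|\le13\hat d\xi$.*

If $d^*=0$, there is a single query. Otherwise $k_0\le\log_2(m/d^*)$, and the two bounds read

$$O\big(d^*\log(m/d^*)\big)\ \text{queries},\qquad |\hat S|=O\big(\hat d\,(\log\hat N+\log\log m+\log(1/\delta))\big).$$

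This is the full conclusion of Theorem 1 of DSS. Appendix A contains the proof.

## 4 THEORY

### 4.1 RANKED MINIMAL ERROR LEARNERS

A *ranked minimal error learner* has a finite ordered list of hypotheses. It outputs the first one among those with the fewest training errors. If the list contains a hypothesis that is correct on the whole pool, the learner is interpolating.

### 4.2 LOWER BOUND

**Theorem 2.** *Let $k,\ell\ge1$ be integers, let $\lambda\ge1$, and put $C=\lceil e\lambda\rceil$. There are a pool of size $m=kC^\ell$ and a distribution over interpolating ranked minimal error learners, each with $d^*=k$ and $N=k\ell+1$, with the following property. If a teacher, possibly randomized, outputs a valid set of size at most $\lambda d^*$ within $q$ queries with probability at least $1/2$, then*

$$q>\frac{k\ell}{8}=\frac{d^*\ln(m/d^*)}{8\ln C}.$$

Theorem 3 of DSS has a denominator of order $\ln^2\lambda$ in place of $\ln C$. We use their construction. Their proof tracks the teacher's uncertainty about a hidden key and bounds the drift of a logarithmic potential. Ours, in Appendix B, uses only the fact that deleting a hypothesis that was never returned does not change the run.

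## 5 RELATED WORK

The closest work is Appendix D of DSS, which is the only earlier proof of Theorem 1 that we know. The table shows what replaces each part of it.

| Purpose | DSS, Appendix D | This paper |
|---|---|---|
| Setup | A good event up to a provisional horizon, assumed in later lemmas (Lemmas 1, 2) | None |
| Termination | Two arguments for two parameter ranges (Lemmas 3, 4) | One inequality, (4) |
| Total probability | A two-case induction with a bound depending on $t \bmod 2\hat d$ (Lemma 6) | Add $4\hat d\xi$, then halve |
| Failure and size | Two Chernoff bounds with separate union bounds (Lemmas 1, 5, Proposition 4) | Two products and one union bound |

Several ingredients are inherited. Counting the doublings of one point of an optimal solution is the argument of Clarkson (1995). Brönnimann & Goodrich (1995) applied it to hitting sets, and DSS use a summed version. Boosting an unhit set until its weight reaches a threshold comes from online set cover (Alon et al., 2009) and was brought to teaching by Dasgupta et al. (2019). The estimates $2\xi$ and $8\hat d\xi$ in Appendix A appear in DSS under their good event. Applying Markov's inequality to $2^{|S_t|}$ is the usual exponential moment method. The deletion step in Appendix B is an instance of the familiar "identical until bad" principle (see Bellare & Rogaway, 2006).

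Black-box teaching is closely related to the implicit hitting set problem (Chandrasekaran et al., 2011). The classical Clarkson and Brönnimann–Goodrich scheme gives guarantees of the same kind for a different algorithm, which draws samples of fixed size from normalized weights. Its analysis does not cover the independent sampling, clipping, and halving of Algorithm 1. Brise & Gärtner (2009) simplify Clarkson's method under a locality axiom that an interpolating learner need not satisfy.

## 6 DISCUSSION

The guarantee for Algorithm 1 rests on two deterministic facts: some point is doubled faster than it is halved, and the halvings keep the total sampling probability bounded. Randomness matters only for how the run ends. For the upper bound, our contribution is the shorter argument, and the algorithm and its rates are those of DSS. For the lower bound, the shorter argument also determines the query complexity of their construction within a factor of eight.

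## REFERENCES

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2), 2009.

M. Bellare and P. Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. In *EUROCRYPT*, 2006.

Y. Brise and B. Gärtner. Clarkson's algorithm for violator spaces. arXiv:0906.4706, 2009.

H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 14, 1995.

K. Chandrasekaran, R. Karp, E. Moreno-Centeno, and S. Vempala. Algorithms for implicit hitting set problems. arXiv:1102.1472, 2011.

F. Cicalese, S. Filho, E. Laber, and M. Molinaro. Teaching with limited information on the learner's behaviour. In *ICML*, 2020.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

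S. Dasgupta, D. Hsu, S. Poulis, and X. Zhu. Teaching a black-box learner. In *ICML*, 2019.

DSS. *Data Subset Selection via Machine Teaching*. Manuscript.

S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1), 1995.

## A UPPER BOUND PROOF

**Theorem 1.** *Let $\hat d\ge d^*$ and $\hat N\ge N$. On every run, Algorithm 1 makes at most $2d^*k_0+1$ queries. With probability at least $1-\delta/2$, it returns a valid set $\hat S$ with $|\hat S|\le13\hat d\xi$.*

*Proof.* An update happens only when $0<p_t(E_t)<\xi$, so $\Delta_t\ge1$ and $2^{\Delta_t}p_t(E_t)\le2\xi$. A point of $E_t$ was not sampled, so its probability, a power of two, is at most $1/2$. Clipping therefore leaves room for one doubling. Thus every update satisfies

$$p_{t+1,i}\ge\eta_t\,2^{\mathbf 1[i\in E_t]}\,p_{t,i}, \tag{2}$$

$$p_{t+1}([m])\le\eta_t\big(p_t([m])+2\xi\big). \tag{3}$$

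### A.1 BOUND ON NUMBER OF ITERATIONS

Suppose a run makes $u\ge1$ updates. Each of $E_1,\dots,E_u$ meets $S^*$, so some point $i$ lies in at least $u/d^*$ of them. There are at most $u/(2\hat d)\le u/(2d^*)$ halvings, so (2) gives

$$1\ge p_{u+1,i}\ge2^{-k_0+u/d^*-u/(2d^*)}. \tag{4}$$

Hence $u\le2d^*k_0<4\hat dk_0$. Failure type 2 never occurs, and the number of iterations is at most $T=2d^*k_0+1$. By (1), $T\le2N\log_2m$.

### A.2 BOUND ON TOTAL PROBABILITY

The total $p_t([m])$ starts at $m2^{-k_0}\le2\hat d\le4\hat d\xi$. Divide the updates into consecutive blocks of $2\hat d$. By (3), a block adds at most $4\hat d\xi$ and then halves the total. So a block that starts at or below $4\hat d\xi$ also ends at or below $4\hat d\xi$, and at all times

$$p_t([m])\le8\hat d\xi. \tag{5}$$

### A.3 SUCCESS AND SIZE OF RETURNED SUBSET

Say that the run *ends badly* if it returns failure type 1 or a set of size greater than $13\hat d\xi$. Fix $t\le T$ and $E\in\mathcal E\cup\{\emptyset\}$. Condition on any history that reaches iteration $t$; this fixes $p_t$. We claim that the run ends badly at iteration $t$ with $E_t=E$ with probability at most $e^{-\xi}$.

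If $E\neq\emptyset$, this can happen only when $p_t(E)\ge\xi$, and then only if $S_t$ misses $E$, which has probability

$$\prod_{i\in E}(1-p_{t,i})\le e^{-p_t(E)}\le e^{-\xi}.$$

If $E=\emptyset$, it requires $|S_t|>13\hat d\xi$. By Markov's inequality for $2^{|S_t|}$, (5), and $2^{13}>e^9$, this has probability at most

$$2^{-13\hat d\xi}\prod_{i=1}^m(1+p_{t,i})\le e^{-9\hat d\xi}\,e^{8\hat d\xi}\le e^{-\xi}.$$

By (1), there are at most $TN$ pairs $(t,E)$. The run therefore ends badly with probability at most

$$TNe^{-\xi}\le2N^2\log_2m\cdot\frac{\delta}{4\hat N^2\log_2m}\le\frac\delta2.$$

Every other run returns at step 2 with a valid set of size at most $13\hat d\xi$. $\square$

## B LOWER BOUND PROOF

We prove Theorem 2.

### B.1 CONSTRUCTION

The pool is $[k]\times[C]^\ell$, with every label equal to $0$. Put $n=k\ell$. For each of the $n$ indices $j=(a,b)\in[k]\times[\ell]$, draw $c_j$ independently and uniformly from $[C]$, and define

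$$B_j=\{a\}\times[C]^\ell,\qquad F_j=\{(a,v)\in B_j:v_b=c_j\}.$$

The learner's list consists of the indicator functions $g_j$ of the sets $F_j$, in a fixed order of the indices, followed by the zero function. Trained on $S$, it returns the first $g_j$ with $F_j\cap S=\emptyset$, or the zero function if there is none. So $S$ is valid exactly when it meets every $F_j$.

The sets $F_j$ are distinct, nonempty, and of equal size. The complement of $F_j$ therefore meets all the others, and training on it returns $g_j$. Hence $N=n+1$. A valid set needs a point in each of the $k$ blocks $\{a\}\times[C]^\ell$, and the $k$ points $(a,(c_{a,1},\dots,c_{a,\ell}))$ suffice. Hence $d^*=k$.

### B.2 ANALYSIS FOR LOWER BOUND

*Proof of Theorem 2.* Suppose $q\le n/8$, and fix the teacher's random bits. Let the teacher output $\emptyset$ if it would exceed $q$ queries or if it receives answers inconsistent with the construction. Its output is then defined against any learner.

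For each $j$, run the teacher against the learner with $g_j$ deleted from its list. Let $R_j$ be the part of the output that lies in $B_j$. This set does not depend on $c_j$, and each of its points lies in $F_j$ with probability $1/C$. Thus $\Pr(R_j\cap F_j\ne\emptyset\mid R_j)\le|R_j|/C$, and

$$Y_j=\begin{cases}1/|R_j|&\text{if }R_j\cap F_j\ne\emptyset,\\0&\text{otherwise}\end{cases}\qquad\text{satisfies}\qquad\mathbb E[Y_j]\le\frac1C.$$

Now suppose the real run succeeds, with a valid output $\hat S$ of size at most $\lambda k$. Let $U$ be the set of indices $j$ for which $g_j$ was never returned, so $|U|\ge7n/8$. For $j\in U$, deleting $g_j$ changes no answer in the run. Hence $R_j=\hat S\cap B_j$, and this set meets $F_j$.

Each point belongs to $B_j$ for exactly $\ell$ indices, so $\sum_{j\in U}|R_j|\le\ell|\hat S|\le\lambda n$. By the Cauchy–Schwarz inequality,

$$\sum_jY_j\ge\sum_{j\in U}\frac1{|R_j|}\ge\frac{|U|^2}{\lambda n}\ge\frac{49n}{64\lambda}.$$

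Since $\mathbb E\big[\sum_jY_j\big]\le n/C$, Markov's inequality bounds the success probability by

$$\frac{64\lambda}{49C}\le\frac{64}{49e}<\frac12.$$

Averaging over the teacher's random bits completes the proof. $\square$

Conversely, $n$ queries always suffice for this construction. Query one point per block, chosen to agree with all the values $c_j$ revealed so far. Each query either succeeds or reveals a new value, and once all $n$ values are known, so is an optimal subset.
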